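\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\BD}{\mathcal{B}_{D}}
\newcommand{\BT}{\mathcal{B}_{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}
\title{Worst-case iteration numbers of inexact MINRES and GMRES for elliptic boundary optimal control with mixed boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Neumann boundary control with a small regularization parameter $\beta$, GMRES with a block triangular preconditioner has been reported to need far fewer steps than MINRES with a block diagonal one. This paper asks how the gap depends on the precision of the computation. Linear elements on a polygon are considered, and both residuals are measured in the same norm. In exact arithmetic and without a source term, $2k+1$ MINRES steps do at least as well as $k$ GMRES steps. Each step is then allowed an arbitrary error of norm at most $\eta\le\eps^{2}\beta^{2}$, where $\eps\le10^{-2}$ is a fixed tolerance. GMRES needs $O(\beta^{-1/5})$ steps with either preconditioner. On sufficiently fine meshes, and for $\log(1/\eta)\le\beta^{-1/5}$, the worst-case iteration number of MINRES has the exact order $\beta^{-1/2}(\log(1/\eta))^{-3/2}$. In this error model, MINRES therefore needs of order $\beta^{-1/5}$ digits to guarantee what GMRES achieves with $O(\log(1/\beta))$ digits.
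\end{abstract}
\end{frontmatter}

\section{Introduction}

The optimality systems of PDE-constrained control problems are usually solved by preconditioned Krylov methods. Rees, Dollar and Wathen \cite{rdw} combined MINRES with block diagonal preconditioners that need only Poisson and mass matrix solves. For boundary control, preconditioners that are robust in the regularization parameter were obtained by Gon\c{c}alves, Mathew, Sarkis and Schaerer \cite{gmss} for the reduced Hessian, and by Sogn and Zulehner \cite{sz} with $H^{2}$-conforming states. Such methods are normally compared by their iteration numbers, and differences are attributed to the preconditioners.

We examine one such comparison, made for the problem
\begin{equation}\label{eq:ocp}
\min_{y,u}\ \frac12\|y-y_{d}\|^{2}_{L_{2}(\Omega)}+\frac{\beta}{2}\|u\|^{2}_{L_{2}(\Gamma)}
\end{equation}
subject to
\begin{equation}\label{eq:pde}
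-\Delta y=f\ \text{in }\Omega,\qquad y=0\ \text{on }\Gamma^{c},\qquad \partial_{n}y=u\ \text{on }\Gamma .
\end{equation}
Wang \cite{wang} proposed a block triangular preconditioner for GMRES and tested it against MINRES with the preconditioner of \cite{rdw}. For $\beta=10^{-6}$ the counts are as far apart as 14 and 393. The two methods differ in the preconditioner, but also in the length of their recurrences. One entry of the tables points to the second difference: MINRES takes 299 steps on a matrix that appears to have at most about 200 distinct eigenvalues (see Section 5). This suggests the following question. \emph{How many steps do the two methods need if each step is only accurate to $\eta$?}

We answer it for linear elements on a polygon, in the normwise error model of Section 2.2. Let $\beta$ be small, let $\eps\le10^{-2}$ be the tolerance, and let $\eta\le\eps^{2}\beta^{2}$. Then GMRES needs $O(\beta^{-1/5}\log(1/\eps))$ steps with either preconditioner. If the mesh is fine enough and $\log(1/\eta)\le\beta^{-1/5}$, the worst-case iteration number of MINRES lies between two constant multiples of
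\begin{equation}\label{eq:law}
\frac{\log(1/\eps)}{\beta^{1/2}\,(\log(1/\eta))^{3/2}} .
\end{equation}
The worst case is taken over the data and over all errors that the model admits. No claim is made about the particular errors of IEEE arithmetic.

It is well known that large outlying eigenvalues are cheap in exact arithmetic \cite{al} and cause delays in finite precision \cite{gs,notay}. Greenbaum \cite{gr} bounded the delay by polynomial approximation on short intervals around the eigenvalues, and Chen \cite{chen} recently gave a simple analysis of this type. The closest result to ours is due to Musco, Musco and Sidford \cite{mms}. They constructed spectra with condition number $\varkappa$ on which this approximation problem requires degree of order at least $\varkappa^{1/5}$, and they expected that the exponent can be raised to $1/2$. In (\ref{eq:law}) the Schur complement has condition number $O(1/\beta)$, so the exponent is $1/2$, and the dependence on the precision is determined as well. We know of no earlier matching bounds of this kind for a discretized PDE problem. The main tool is a growth estimate for polynomials on unions of short intervals (Proposition \ref{prop:growth}).

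Section 2 describes the discretization, the two preconditioners and the error model. Section 3 analyzes the preconditioned matrices, and Section 4 proves the iteration bounds. Section 5 returns to the reported numerical results, and Section 6 concludes.

\section{Background}

Let $\Omega\subset\mathbb{R}^{2}$ be a bounded connected Lipschitz polygon. The boundary parts $\Gamma$ and $\Gamma^{c}$ are finite unions of segments, and both have positive length.

\subsection{Discretization}

Take a shape-regular triangulation that resolves $\Gamma$ and has an interior node. Let $V^{h}$ consist of the continuous piecewise linear functions that vanish on $\Gamma^{c}$, and let $W^{h}\subset L_{2}(\Gamma)$ be the control space. Their dimensions are $n$ and $m_{B}$. We write $M$ and $K$ for the mass and stiffness matrices of $V^{h}$, $M_{\Gamma}$ for the mass matrix of $W^{h}$, and $N_{\Gamma}$ for the matrix of the $L_{2}(\Gamma)$ pairing of the two spaces. The optimality system of (\ref{eq:ocp})--(\ref{eq:pde}) is
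$$
\mathcal{A}\begin{pmatrix}\mathbf{y}\\ \mathbf{u}\\ \mathbf{p}\end{pmatrix}
=\begin{pmatrix}\mathbf{b}\\ \mathbf{0}\\ \mathbf{f}\end{pmatrix},\qquad
\mathcal{A}=\begin{pmatrix}M&0&K\\0&\beta M_{\Gamma}&-N_{\Gamma}^{T}\\K&-N_{\Gamma}&0\end{pmatrix},
$$
where $\mathbf{b}$ and $\mathbf{f}$ are the load vectors of $y_{d}$ and $f$. Constants $c,C,C_{0},\dots$ depend only on $\Omega$, $\Gamma$ and the shape regularity, and $\beta\le1$ throughout.

Let $\mathcal{G}:L_{2}(\Gamma)\to L_{2}(\Omega)$ map $u$ to the solution of (\ref{eq:pde}) with $f=0$. Let $\mathcal{G}_{h}$ map $u$ to the Galerkin solution whose control is the $L_{2}$ projection of $u$ onto $W^{h}$. Denote the first $n$ singular values of $\mathcal{G}_{h}$ by $s_{1}\ge\dots\ge s_{n}$. An interior node gives a zero row of $N_{\Gamma}$, so $s_{n}=0$. For the lower bound only, we assume
\begin{equation}\label{eq:mesh}
\|\mathcal{G}-\mathcal{G}_{h}\|\le\beta^{5/6}.
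\end{equation}
For piecewise constant or piecewise linear controls on the boundary mesh, this holds for all sufficiently small $h$. Indeed, $\mathcal{G}$ is compact as a map into $H^{1}(\Omega)$, and the Ritz and $L_{2}$ projections converge strongly.

\subsection{Previous work}

The preconditioners of \cite{rdw} and \cite{wang} are
$$
\mathcal{P}_{D}=\begin{pmatrix}M&0&0\\0&\beta M_{\Gamma}&0\\0&0&KM^{-1}K\end{pmatrix},\qquad
\mathcal{P}_{T}=\begin{pmatrix}0&0&K\\0&\beta M_{\Gamma}&-N_{\Gamma}^{T}\\K&-N_{\Gamma}&0\end{pmatrix}.
$$
The first is called $\mathcal{P}_{D,1}$ in \cite{wang}. In the second we have undone the row permutation of that paper. MINRES minimizes the $\mathcal{P}_{D}^{-1}$-norm of the residual, and we run GMRES with right preconditioning in the same norm. Write $\mathcal{P}_{D}=\mathcal{L}\mathcal{L}^{T}$ with $\mathcal{L}=\mathrm{diag}(M^{1/2},\beta^{1/2}M_{\Gamma}^{1/2},KM^{-1/2})$. The methods then act, in the Euclidean norm, on
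$$
\BD=\mathcal{L}^{-1}\mathcal{A}\mathcal{L}^{-T},\qquad \BT=\mathcal{L}^{-1}\mathcal{A}\mathcal{P}_{T}^{-1}\mathcal{L}.
$$

We use the usual models for perturbed Lanczos recurrences \cite{paige76,gr} and Arnoldi recurrences \cite{dgrs,ss}. Let $\mathcal{B}$ be one of the two matrices, and normalize the initial residual to a unit vector $q_{1}$. An \emph{$\eta$-run with $k$ steps} consists of a matrix $Q=[q_{1},\dots,q_{k+1}]$ with unit columns and a $(k+1)\times k$ upper Hessenberg matrix $H$ such that every column $F_{i}$ of
\begin{equation}\label{eq:run}
F=\mathcal{B}Q_{k}-QH,\qquad Q_{k}=[q_{1},\dots,q_{k}],
\end{equation}
has norm at most $\eta$. In addition:
\begin{itemize}
\item for GMRES, the columns of $Q$ are orthonormal;
\item for MINRES, $\mathcal{B}=\BD$, the matrix $H$ is tridiagonal with $H_{ii}=\alpha_{i}$ and $H_{i+1,i}=H_{i,i+1}=\gamma_{i}\ge0$, and $\gamma_{i}|q_{i}^{T}q_{i+1}|\le\eta$ for $i\le k$.
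\end{itemize}
Let $z$ minimize $\|e_{1}-Hz\|$. The computed and the true residual are
$$
t_{k}=e_{1}-Hz,\qquad r_{k}=q_{1}-\mathcal{B}Q_{k}z=Qt_{k}-Fz .
$$
The number $\eta$ collects the rounding errors and the errors of the inner solves in one step, in the scaled variables. The small least squares problem and the final linear combination are treated as exact.

Let $\Pi_{k}$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. If $\widetilde{\mathcal{B}}\widetilde Q_{k}=\widetilde QH$ for an invertible $\widetilde{\mathcal{B}}$ and a matrix $\widetilde Q$ with orthonormal columns, then the minimal residual property and $\|Hz\|\le1$ give
\begin{equation}\label{eq:std}
\|t_{k}\|\le\|p(\widetilde{\mathcal{B}})\|\quad(p\in\Pi_{k}),\qquad \|z\|\le\|\widetilde{\mathcal{B}}^{-1}\| .
\end{equation}

\section{Analysis of the preconditioners}

This section shows that both preconditioned matrices are governed by the numbers $s_{j}$, and then locates these numbers.

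\subsection{Exact arithmetic}

Put $Z=\beta^{-1/2}M^{1/2}K^{-1}N_{\Gamma}M_{\Gamma}^{-1/2}$ and $D=I+ZZ^{T}$. Block multiplication gives
\begin{equation}\label{eq:B}
\BD=\begin{pmatrix}I&0&I\\0&I&-Z^{T}\\I&-Z&0\end{pmatrix},\qquad
\BT=\begin{pmatrix}D&Z&I\\0&I&0\\0&0&I\end{pmatrix}.
\end{equation}
The matrix $D$ has the eigenvalues $\mu_{j}=1+s_{j}^{2}/\beta$, with orthonormal eigenvectors $\mathbf{g}_{j}$. At most $m_{B}$ of the $\mu_{j}$ differ from 1. Let
$$
\theta_{j}^{\pm}=\tfrac12\pm\sqrt{\tfrac14+\mu_{j}}
$$
be the roots of $\theta^{2}-\theta=\mu_{j}$. For either root $\theta$, the vector $(\mathbf{g}_{j},-Z^{T}\mathbf{g}_{j},(\theta-1)\mathbf{g}_{j})$ is an eigenvector of $\BD$ with squared norm $(\theta-1)(2\theta-1)$. These $2n$ vectors are orthogonal. Their complement consists of the vectors $(Z\mathbf{u},\mathbf{u},0)$, which have eigenvalue 1. Thus all eigenvalues of $\BD$ have modulus greater than $0.6$. The squared component of $(\mathbf{g}_{j},0,0)$ along the unit eigenvector for $\theta_{j}^{\pm}$ is
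\begin{equation}\label{eq:weights}
c_{j}^{\pm}=\frac{\theta_{j}^{\pm}}{\mu_{j}(2\theta_{j}^{\pm}-1)}\ge\frac{0.27}{\mu_{j}} .
\end{equation}

If $f=0$ and the initial guess is zero, the initial residual has the form $(\mathbf{r},0,0)$. For $a\in\Pi_{k}$, (\ref{eq:B}) yields
\begin{align*}
a(\BT)(\mathbf{r},0,0)&=(a(D)\mathbf{r},0,0),\\
a(\BD^{2}-\BD)(I-\BD)(\mathbf{r},0,0)&=(0,0,-a(D)\mathbf{r}),
\end{align*}
and $(1-\theta)a(\theta^{2}-\theta)$ belongs to $\Pi_{2k+1}$. We obtain the following version of the familiar factor two between diagonal and triangular preconditioning \cite{frsw}.

\begin{proposition}\label{prop:exact}
In exact arithmetic, MINRES for $\BD$ terminates within $2m_{B}+3$ steps. If $f=0$ and the initial guess is zero, its residual norm after $2k+1$ steps is at most that of GMRES for $\BT$ after $k$ steps.
\end{proposition}

\subsection{Singular values}

The singular values of $\mathcal{G}$ correspond to a biharmonic Steklov problem, for which a Weyl law is known in a smooth setting \cite{liu}. We need an upper bound that holds on every mesh, and a bound on the gaps.

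Let $y=\mathcal{G}_{h}u$, and let $\rho$ be the nodal interpolant of $\dist(\cdot,\partial\Omega)$. On each element $e$ we have $|\rho^{2}y|_{H^{2}(e)}\le C(\|y\|_{e}+\|\rho\nabla y\|_{e})$. Test the discrete state equation with the interpolant of $\rho^{2}y$, which vanishes on $\partial\Omega$. The local interpolation and inverse estimates give
$$
\|\rho\nabla y\|^{2}=(\nabla y,\nabla(\rho^{2}y))-2(\rho\nabla y,y\nabla\rho)\le C\|y\|\,(\|y\|+\|\rho\nabla y\|).
$$
Since $\dist(\cdot,\partial\Omega)\le\rho+\operatorname{diam}e$ on $e$, it follows that
\begin{equation}\label{eq:cacc}
\|\dist(\cdot,\partial\Omega)\nabla y\|\le C\|y\| .
\end{equation}

Let $0<\delta,\delta_{0}\le1$. Start from a fixed triangulation of $\Omega$, and split a triangle into four similar ones as long as its diameter exceeds both $\delta$ and $\delta_{0}$ times its distance to $\partial\Omega$. At most $C2^{l}/\delta_{0}$ triangles of generation $l$ are split, and only if $2^{l}\le C/\delta$. The final partition therefore has at most $C/(\delta_{0}\delta)$ cells. If $y$ has mean zero on every cell, the Poincar\'e inequality and (\ref{eq:cacc}) give $\|y\|\le C\delta\|\nabla y\|+C\delta_{0}\|y\|$. Fixing $\delta_{0}$ small, we get $\|y\|\le C\delta\|\nabla y\|$. The trace inequality $\|y\|_{\Gamma}^{2}\le C\|y\|\|y\|_{H^{1}}$ then shows
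$$
\|\nabla y\|^{2}\le\|u\|_{\Gamma}\|y\|_{\Gamma}\le C\delta^{1/2}\|u\|_{\Gamma}\|\nabla y\| .
$$
Hence $\|\mathcal{G}_{h}u\|\le C\delta^{3/2}\|u\|_{\Gamma}$ on a subspace of codimension at most $C/\delta$. Together with $s_{1}\le C$, this gives $s_{j}\le Cj^{-3/2}$.

For the gaps, choose coordinates in which $(-r,r)\times(0,r)\subset\Omega$ and the lower side lies in $\Gamma$. Fix $0\ne\chi\in C_{c}^{\infty}(-r,r)$ and a smooth $\zeta$ that equals 1 near $0$ and vanishes near $r$. For $\xi\ge1$ put
$$
\Phi=\zeta(x_{2})\,e^{i\xi(x_{1}+ix_{2})}\sum_{m=0}^{4}\frac{(ix_{2})^{m}}{m!}\chi^{(m)}(x_{1}),
$$
extended by zero. Then $(\partial_{1}+i\partial_{2})\Phi$ is $x_{2}^{4}e^{i\xi(x_{1}+ix_{2})}$ times a fixed smooth function. Thus $\Delta\Phi$ and its derivatives up to order two are $O(\xi^{-1})$. The functions $y=2\partial_{2}^{2}\Phi$ and $p=\Phi-x_{2}\partial_{2}\Phi$ vanish on $\Gamma^{c}$ and satisfy
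$$
\Delta y=O(\xi^{-1}),\qquad -\Delta p=y+O(\xi^{-1})\quad\text{in }\Omega .
$$
On $\Gamma$ we have $\partial_{n}p=0$, $p=\chi e^{i\xi x_{1}}$ and $u:=\partial_{n}y=2\xi^{3}p+O(\xi^{2})$. Consequently $\mathcal{G}^{*}\mathcal{G}u=p|_{\Gamma}+O(\xi^{-1})$ in $L_{2}(\Gamma)$, and for large $\xi$
$$
\|\mathcal{G}^{*}\mathcal{G}u-t^{2}u\|\le C\xi^{-4}\|u\|,\qquad t^{2}=\frac{1}{2\xi^{3}} .
$$
So the spectrum of $\mathcal{G}^{*}\mathcal{G}$ contains a point $s^{2}$, $s\ge0$, with $|s-t|\le C\xi^{-4}/t\le Ct^{5/3}$. For $t$ bounded away from zero the same estimate holds with $s=0$. Passing from $\mathcal{G}$ to $\mathcal{G}_{h}$ moves each singular value by at most $\|\mathcal{G}-\mathcal{G}_{h}\|$. We have proved the following.

\begin{proposition}\label{prop:sv}
There is a constant $C_{0}$ such that $s_{j}\le C_{0}j^{-3/2}$ for all $j$, and
$$
\min_{j}|s_{j}-t|\le C_{0}t^{5/3}+\|\mathcal{G}-\mathcal{G}_{h}\|\qquad\text{for all }t\ge0 .
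$$
\end{proposition}

\section{Analysis of the iterations}

We first reduce the behaviour of MINRES to an approximation problem on short intervals around the eigenvalues. We then solve that problem up to constants.

\subsection{Perturbed Lanczos recurrences}

The first auxiliary statement is a form of Greenbaum's theorem \cite{gr}. A backward model close to a direct sum of copies of the matrix is given in \cite{chen}, and the matrix $Y$ below is Paige's \cite{paige10}. We include the argument to obtain the form that we need.

Consider an $\eta$-run of MINRES. Write $H=TJ$, where $T$ is symmetric tridiagonal of order $k+1$ and $J$ consists of the first $k$ columns of the identity. Let $Q^{T}Q=I+R+R^{T}$ with $R$ strictly upper triangular. The matrix $X=TR-RT$ is upper triangular, and $X-X^{T}=TQ^{T}Q-Q^{T}QT$. For $i<j\le k$, (\ref{eq:run}) therefore gives $X_{ij}=q_{i}^{T}F_{j}-F_{i}^{T}q_{j}$. For $i\le k$ we have $X_{ii}=\gamma_{i-1}q_{i-1}^{T}q_{i}-\gamma_{i}q_{i}^{T}q_{i+1}$, where $\gamma_{0}=0$. Hence $\|XJ\|\le2k\eta$.

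Put $U=(I+R)^{-1}$, $Y=I-U$ and $W=QU$. Then
$$
W^{T}W=U+U^{T}-U^{T}U=I-Y^{T}Y,
$$
so $\|Y\|,\|W\|\le1$ and $\|U\|\le2$. Since $Y^{k+1}=0$, the matrix $\widetilde Q$ obtained by stacking $W,WY,\dots,WY^{k}$ has orthonormal columns. Moreover,
$$
TY-YT=UXU,\qquad \BD W-WT=(\BD Q-QT)U-WXU .
$$
An upper triangular matrix $A$ satisfies $AJ=J(J^{T}AJ)$. After multiplication by $J$ on the right, the two matrices above thus have norms at most $8k\eta$ and $6k\eta$. Telescoping gives
$$
\|(\BD WY^{l}-WY^{l}T)J\|\le(6+8l)k\eta .
$$
It follows that $\Xi=\widetilde QH-(I\otimes\BD)\widetilde Q_{k}$ has norm at most $20k^{5/2}\eta$. As $\widetilde Q_{k}^{T}\Xi$ is symmetric, so is
\begin{equation}\label{eq:sym}
E=\Xi\widetilde Q_{k}^{T}+\widetilde Q_{k}\Xi^{T}(I-\widetilde Q_{k}\widetilde Q_{k}^{T}).
\end{equation}
It satisfies $E\widetilde Q_{k}=\Xi$ and $\|E\|\le2\|\Xi\|$. Thus (\ref{eq:std}) applies with $\widetilde{\mathcal{B}}=I\otimes\BD+E$, and $\|z\|\le2$ if $\|E\|\le0.1$.

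Finally, $Re_{1}=0$ and $t_{k}^{T}TJ=0$ imply $t_{k}^{T}Rt_{k}=t_{k}^{T}XJz$. Since $\|Qt_{k}\|^{2}=\|t_{k}\|^{2}+2t_{k}^{T}Rt_{k}$, the norms of $Qt_{k}$ and $t_{k}$ differ by at most $4k\eta\|z\|$. Adding the term $Fz$ gives the following.

\begin{proposition}\label{prop:forward}
Let $40k^{5/2}\eta\le w\le0.1$. Every $\eta$-run of MINRES satisfies $\big|\|r_{k}\|-\|t_{k}\|\big|\le10k\eta$. For every $p\in\Pi_{k}$, the norm $\|t_{k}\|$ is at most the maximum of $|p|$ over the real points within distance $w$ of the spectrum of $\BD$.
\end{proposition}

For the lower bound we must produce runs that imitate exact Lanczos on a clustered spectrum. This resemblance was observed numerically in \cite{gs}. Fix an orthonormal eigenbasis of $\BD$ with eigenvalues $\theta_{j}$. Let $\nu_{j}$ be a nonnegative measure on $[\theta_{j}-w,\theta_{j}+w]$ whose mass is the squared $j$th component of $q_{1}$. Suppose that $\nu=\sum_{j}\nu_{j}$ has more than $k$ points of support. Let $v_{1}=1,v_{2},\dots,v_{k+1}$ be its orthonormal polynomials, with recurrence coefficients $\alpha_{i},\gamma_{i}$. These are bounded in modulus by $\Theta=\|\BD\|+w$.

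Fix $j$ with $\nu_{j}\ne0$, and take norms and inner products in $L_{2}(\nu_{j})$. With $a_{i}=\theta_{j}-\alpha_{i}$ we have $|a_{i}|\le2\Theta$ and
\begin{equation}\label{eq:vec}
\gamma_{i}v_{i+1}+\gamma_{i-1}v_{i-1}-a_{i}v_{i}=d_{i},\qquad\|d_{i}\|\le w\|v_{i}\| .
\end{equation}
Define $\sigma_{j}>0$ by $\Theta\sigma_{j}^{2}=w\sum_{i\le k+1}\|v_{i}\|^{2}$. Then $\|d_{i}\|\le\Theta\sigma_{j}$. Taking the exterior product of (\ref{eq:vec}) with $v_{i}$ and summing over $i$ gives
\begin{equation}\label{eq:wedge}
\gamma_{i}\|v_{i}\wedge v_{i+1}\|\le\Theta\sigma_{j}^{2}.
\end{equation}
We let the $j$th component of $q_{i}$ be $x_{i}=\pm\|v_{i}\|$, where $x_{0}=0$ and $x_{1}$ is prescribed by $q_{1}$. Call $i$ large if $\|v_{i}\|>\sigma_{j}$. If $i$ is large, choose the next sign so that $x_{i}x_{i+1}\langle v_{i},v_{i+1}\rangle\ge0$. Otherwise choose it so that $x_{i+1}x_{i-1}\le0$. Components with $\nu_{j}=0$ are set to zero. The $q_{i}$ are unit vectors.

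Let $i\le k$ be large and put $e=v_{i}/x_{i}$. The numbers $x_{i+1}$ and $\langle v_{i+1},e\rangle$ do not have opposite signs, and their moduli differ by at most $\|e\wedge v_{i+1}\|$. By (\ref{eq:wedge}),
$$
\gamma_{i}|x_{i+1}-\langle v_{i+1},e\rangle|\le\Theta\sigma_{j}.
$$
Likewise $\gamma_{i-1}|x_{i-1}-\langle v_{i-1},e\rangle|\le2\Theta\sigma_{j}$, by the same argument if $i-1$ is large and trivially if not. Pairing (\ref{eq:vec}) with $e$ gives
\begin{equation}\label{eq:scal}
|\gamma_{i}x_{i+1}+\gamma_{i-1}x_{i-1}-a_{i}x_{i}|\le5\Theta\sigma_{j}.
\end{equation}
If $i$ is not large, then
$$
|\gamma_{i}x_{i+1}+\gamma_{i-1}x_{i-1}|=\big|\gamma_{i}\|v_{i+1}\|-\gamma_{i-1}\|v_{i-1}\|\big|\le\|a_{i}v_{i}+d_{i}\|\le3\Theta\sigma_{j},
$$
and (\ref{eq:scal}) holds again. In both cases
$$
\gamma_{i}|x_{i}x_{i+1}-\langle v_{i},v_{i+1}\rangle|\le\Theta\sigma_{j}(|x_{i}|+2|x_{i+1}|).
$$
The inner products $\langle v_{i},v_{i+1}\rangle$ sum to zero over $j$, and $\sum_{j}\Theta^{2}\sigma_{j}^{2}=(k+1)\Theta w$. Summation over $j$ and the Cauchy--Schwarz inequality now give the following.

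\begin{proposition}\label{prop:converse}
Let $q_{1}$ and $\nu$ be as above, and let $\eta\ge5\sqrt{(k+1)\Theta w}$. Then there is an $\eta$-run of MINRES from $q_{1}$ that has the recurrence coefficients of $\nu$. It satisfies $\|t_{i}\|^{2}=\min_{p\in\Pi_{i}}\int p^{2}d\nu$ for $i\le k$.
\end{proposition}

\subsection{Polynomials on short intervals}

We show that a union of very short intervals can restrict the growth of a polynomial as strongly as a full interval. Related estimates for harmonic functions in slit domains go back to Benedicks \cite{ben}.

Let $0<x_{0}\le1$, $0<\lambda\le1$ and $0<\omega\le1/e$. Let $\kappa\le1/64$ be a positive absolute constant, to be fixed below. Let $\Sigma\subset\mathbb{R}$ be a finite union of closed intervals of length $\omega$, and suppose that every $x\in[-3,3]$ is within distance
\begin{equation}\label{eq:gap}
\frac{\kappa\lambda}{\log(1/\omega)}\,(|x|+x_{0})^{1+\lambda}
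\end{equation}
of one of their midpoints. Let $P\ne0$ be a real polynomial of degree at most $k$. Put $v=\log|P|$ and $\psi(z)=\log|1-iz/x_{0}|$, and assume that $v\le\psi$ on $\Sigma$. We bound the finite number
$$
\Psi=\sup_{z\in\mathbb{C}}\frac{\max\{v(z),0\}}{|z|+x_{0}} .
$$
All constants in this subsection are absolute.

Fix $x\in[-1,1]$, and put $r=|x|+x_{0}$ and $\delta=4\kappa\lambda r^{1+\lambda}/\log(1/\omega)\le1/4$. On the disc of radius $r$ about $x$ we have $v\le2r\Psi$. On its real diameter $\psi\le\psi(x)+\log3$, and every point is within $\delta$ of a midpoint. Consider the subharmonic function
$$
\tilde v(z)=v(x+z)-\psi(x)-\log3-\frac{2\Psi}{r}\re(z^{2}),\qquad|z|\le r .
$$
It is nonpositive at the points of $\Sigma-x$. Let its maximum $m$ over $[-r,r]$ be attained at $t$, and suppose that $m>0$. On the circle $|z|=r$ we have $\tilde v\le4\Psi|\im z|$. The maximum principle in the two half discs gives
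$$
\tilde v(z)\le m+4\Psi|\im z|,\qquad |z|\le r .
$$

If $|t|>r-4\delta$, then $m\le2\Psi(r^{2}-t^{2})/r\le16\Psi\delta$. Otherwise $\tilde v\le m+16\Psi\delta$ on the disc $|z-t|\le4\delta$. Take an interval $I$ of $\Sigma-x$ whose midpoint $a$ satisfies $|a-t|\le\delta$. Since $t\notin I$, we have $\omega<2\delta$, so $I$ lies inside this disc. The Green function $G$ of $\mathbb{C}\setminus I$ with pole at infinity satisfies $G(z)\ge\log(2|z-a|/\omega)$ and $G(t)\le\log(4|t-a|/\omega)$. In particular $G\ge\log(6\delta/\omega)$ on the circle $|z-t|=4\delta$. Comparing $\tilde v$ with a multiple of $G$ in the slit disc gives
$$
m\le(m+16\Psi\delta)\,\frac{\log(4\delta/\omega)}{\log(6\delta/\omega)} ,
$$
that is, $m\log(3/2)\le16\Psi\delta\log(4\delta/\omega)$. In all cases $m\le40\Psi\delta\log(1/\omega)$. Since $\tilde v(0)\le m$, we conclude that
\begin{equation}\label{eq:local}
v(x)\le\psi(x)+\log3+160\kappa\lambda\Psi\,(|x|+x_{0})^{1+\lambda},\qquad|x|\le1 .
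\end{equation}

For real $|x|>1$, Chebyshev's inequality $|P(x)|\le(2|x|)^{k}\max_{[-1,1]}|P|$ applies. Together with (\ref{eq:local}) it gives, for all real $x$,
$$
v(x)\le\psi(x)+\log3+C\kappa\lambda\Psi\,\big(x_{0}+h_{1}(|x|)\big)+k\,h_{2}(|x|),
$$
where $h_{1}(t)=\min\{t,1\}^{1+\lambda}$ and $h_{2}(t)=1_{t>1}\log(2t)$. In the upper half plane $v$ is at most the Poisson integral of its boundary values, and $\psi$ equals its own Poisson integral. If $h\ge0$ is nondecreasing, the Poisson integral of $h(|t|)$ at $z$ is at most
$$
h(2|z|)+\frac{8|z|}{\pi}\int_{2|z|}^{\infty}\frac{h(t)}{t^{2}}\,dt\le5|z|\int_{0}^{\infty}\frac{h(t)}{t^{2}}\,dt .
$$
The last integral is at most $2/\lambda$ for $h_{1}$, and it is finite for $h_{2}$. Therefore
\begin{equation}\label{eq:global}
v(z)\le\psi(z)+\log3+C\kappa\Psi\,(|z|+x_{0})+Ck|z|,\qquad\im z\ge0 .
\end{equation}
As $v(\bar z)=v(z)$ and $\psi(z)\le|z|/x_{0}$, this implies $\Psi\le2/x_{0}+C\kappa\Psi+Ck$. For small $\kappa$ we get $\Psi\le4/x_{0}+2Ck$. Inserting this in (\ref{eq:global}) gives $v(ix_{0})\le\log6+C\kappa+Ckx_{0}$. Decreasing $\kappa$ once more proves the following.

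\begin{proposition}\label{prop:growth}
There are absolute constants $\kappa>0$ and $C_{*}\ge1$ with the following property. If $\Sigma$ satisfies the gap condition (\ref{eq:gap}), then every real polynomial $P$ of degree at most $k$ satisfies
$$
|P(ix_{0})|\le7\,e^{C_{*}kx_{0}}\max_{x\in\Sigma}\frac{|P(x)|}{\sqrt{1+x^{2}/x_{0}^{2}}} .
$$
\end{proposition}

This also yields the exponent $1/2$ expected in \cite{mms}, with one more factor $\log\varkappa$ in the number of eigenvalues than is used there. Let $\varkappa\ge10$ and $0<w\le1/\varkappa$. Take $x_{0}=3/\sqrt{\varkappa-1}$, $\lambda=1/\log(e/x_{0})$ and $\omega=w/\varkappa$. Since $x_{0}^{\lambda}\ge1/e$, condition (\ref{eq:gap}) can be met with $O(\log^{2}\varkappa\,\log(1/w))$ midpoints $\pm x_{j}$ in $[-3,3]$. Suppose that $a\in\Pi_{k}$ satisfies $|a|\le1/2$ within distance $w$ of the points $1+x_{j}^{2}/x_{0}^{2}\in[1,\varkappa]$. Applying the proposition to $a(1+x^{2}/x_{0}^{2})^{4}$ gives $k\ge c\sqrt{\varkappa}$.

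\subsection{Upper bounds}

From now on $0<\eps\le10^{-2}$, $0<\eta\le\eps^{2}\beta^{2}$, and $\beta\le\beta_{0}$ with $\beta_{0}$ sufficiently small. Put
$$
L=\log(1/\eps),\qquad\Lambda=\log(1/\eta).
$$
Then $\Lambda$ is large. All step numbers $k$ used below are at most $L\beta^{-1/2}$, so that
\begin{equation}\label{eq:small}
40k^{5/2}\eta\le\eta^{1/3},\qquad10k\eta\le\eps/2,\qquad\sqrt{k}\,\eta\le\eps\beta^{3/2}.
\end{equation}

For an integer $1\le\ell\le\beta^{-1/5}$, put $\tau=8(1+C_{0}^{2})\beta^{-1}\ell^{-3}$ and $d=\lceil4\sqrt{\tau}\rceil$. Then $\tau\ge8\ell^{2}$ and $d\ge\ell$. Proposition \ref{prop:sv} gives
\begin{equation}\label{eq:mu}
\mu_{j}\le\frac{\tau}{8}\max\{1,(\ell/j)^{3}\}.
\end{equation}
With the Chebyshev polynomial $T_{d}$, define $\varphi\in\Pi_{d-1}$ by
$$
\mu\varphi(\mu)=\frac{\tau}{2d^{2}}\big(1-T_{d}(1-2\mu/\tau)\big).
$$
Then $|\mu\varphi(\mu)|\le1/16$ on $[0,\tau]$, and $|\mu\varphi(\mu)|\le(4\mu/\tau)^{d}$ for $\mu\ge\tau$. The zeros of $\varphi$ are real and at least $\tau\sin^{2}(\pi/d)\ge4/25$.

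\medskip\noindent\emph{MINRES.} Take $\ell=\lfloor\min\{\beta^{-1/5},\Lambda/72\}\rfloor$ and $w=\eta^{1/3}$. As in \cite{gr,notay}, we place repeated roots at the outliers. With $\mu=\theta^{2}-\theta$, let
$$
p(\theta)=(1-\theta)\varphi(\mu)\prod_{\mu_{j}>\tau/2}\Big(1-\frac{\mu}{\mu_{j}}\Big)^{m_{j}},\qquad
m_{j}=\Big\lceil\frac{36d}{\Lambda}\log\frac{2\ell}{j}\Big\rceil .
$$
Only indices $j<\ell$ occur. Hence $\sum m_{j}\le\ell+72d\ell/\Lambda\le2d$ and $p\in\Pi_{6d}$.

If $|\theta-1|\le w$, then $|\mu|\le2w$ and $|p(\theta)|\le w(1+13w)^{3d}\le1/8$, because $dw\le C\beta^{1/6}$. Next let $|\theta-\theta_{j}^{\pm}|\le w$. Then $|\mu-\mu_{j}|\le3w\mu_{j}$ and $|1-\theta|=\mu/|\theta|\le2\mu$. If $\mu\le\tau$, every factor of the product has modulus at most 1, so $|p(\theta)|\le1/8$. If $\mu>\tau$, then $\mu_{j}>\tau/2$, and (\ref{eq:mu}) gives $4\mu/\tau\le(\ell/j)^{3}$. Each linear factor is at most $4\mu/\tau$ in modulus, and the $j$th is at most $3w\le e^{-\Lambda/4}$. Thus
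$$
|p(\theta)|\le2(\ell/j)^{9d}e^{-\Lambda m_{j}/4}\le2^{1-9d}\le1/8 .
$$
Apply Proposition \ref{prop:forward} to $p^{\lceil L\rceil}$. By (\ref{eq:small}) we get $\|r_{k}\|\le\eps$ for
$$
k=6d\lceil L\rceil\le CL\big(\beta^{-1/5}+\beta^{-1/2}\Lambda^{-3/2}\big).
$$

\medskip\noindent\emph{GMRES.} Take $\ell=\lfloor\beta^{-1/5}\rfloor$ and $k=6d\lceil L\rceil\le CL\beta^{-1/5}$. For either matrix $\mathcal{B}$, an $\eta$-run is an exact run for $\mathcal{B}+E$, where $E=-FQ_{k}^{T}$ and $\|E\|\le\sqrt{k}\,\eta$. By (\ref{eq:B}), $\|\mathcal{B}^{-1}\|\le2$. Hence $\|z\|\le4$ and $\|r_{k}\|\le\|t_{k}\|+4\sqrt{k}\,\eta$, and it suffices to prove $\|t_{k}\|\le\eps/2$. The perturbed matrix now has the same dimension as $\mathcal{B}$, so each outlier needs only one root.

Let $\mathcal{B}=\BD$. Overwrite the strictly upper triangle of $H$ with the mirror image of the lower one, and call the resulting tridiagonal matrix $H'$. The symmetry of $Q_{k}^{T}\BD Q_{k}$ gives $\|H-H'\|\le2\sqrt{k}\,\eta$. Formula (\ref{eq:sym}) provides a symmetric $E'$ with $(\BD+E')Q_{k}=QH'$ and $\|E'\|\le6\sqrt{k}\,\eta\le w$. By Weyl's inequality, at most $2\ell$ eigenvalues $\tilde\theta_{i}$ of $\BD+E'$ have $\tilde\mu_{i}=\tilde\theta_{i}^{2}-\tilde\theta_{i}>\tau$. The polynomial
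$$
p(\theta)=(1-\theta)\varphi(\mu)\prod_{\tilde\mu_{i}>\tau}(1-\mu/\tilde\mu_{i})\in\Pi_{6d}
$$
vanishes at these eigenvalues. At the others $|p|\le1/8$, as above. By (\ref{eq:std}) there is a vector $z'$ with $\|z'\|\le2$ and $\|e_{1}-H'z'\|\le8^{-L}$. So $\|t_{k}\|\le8^{-L}+4\sqrt{k}\,\eta\le\eps/2$.

For $\mathcal{B}=\BT$ we use a contour integral, as in \cite{cikm,sem}. By (\ref{eq:mu}), fewer than $\ell$ of the $\mu_{j}$ exceed $\tau/8$. Hence some $a\in(\tau/8,\tau/2)$ has distance at least 1 from all $\mu_{j}$. Let $\mathcal{R}$ be the rectangle $1/2\le\re\zeta\le a$, $|\im\zeta|\le1/2$. By (\ref{eq:B}), the resolvent of $\BT$ has norm at most $C\beta^{-1/2}$ at distance $1/4$ or more from the spectrum. Since $\|E\|\le\beta^{3/2}$, the eigenvalues of $\BT+sE$ stay within $1/4$ of that spectrum for $0\le s\le1$. So $\BT+E$ has fewer than $\ell$ eigenvalues $\tilde\mu_{i}$ outside $\mathcal{R}$, counted with multiplicity, and they satisfy $\re\tilde\mu_{i}\ge a$ and $|\im\tilde\mu_{i}|\le1/4$. For $\zeta\in\mathcal{R}$,
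$$
|\zeta|^{2}\le a\re\zeta+\tfrac14\le2a\re\zeta-\tfrac14\le2\re(\overline{\tilde\mu_{i}}\,\zeta),
$$
which means that $|1-\zeta/\tilde\mu_{i}|\le1$. Put
$$
p(\zeta)=(1-\zeta)\varphi(\zeta)\prod_{i}(1-\zeta/\tilde\mu_{i})\in\Pi_{2d}.
$$
On $\mathcal{R}$ we have $T_{d}(1-2\zeta/\tau)=\cos(2d\arcsin\sqrt{\zeta/\tau})$, and the imaginary part of the arcsine is $O(\tau^{-1/2})$. Hence $|p|\le C$ on $\mathcal{R}$. As $p$ annihilates the outer part of the spectrum,
$$
p(\BT+E)=\frac{1}{2\pi i}\oint_{\partial\mathcal{R}}p(\zeta)(\zeta I-\BT-E)^{-1}d\zeta .
$$
Deleting $E$ from the integrand changes the integral by at most $C\tau\beta^{-1}\|E\|\le C\beta^{1/10}$. What remains is $g(\BT)(I-\BT)$, where $g=p/(1-\zeta)$ in $\mathcal{R}$ and $g=0$ outside. Its only nonzero block row is $g(D)\,[\,I-D,\ -Z,\ -I\,]$, which has norm at most $\max_{j}\mu_{j}|g(\mu_{j})|\le1/16$. So $\|p(\BT+E)\|\le1/8$, and (\ref{eq:std}) gives $\|t_{k}\|\le8^{-L}\le\eps/2$.

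\subsection{Lower bound}

Assume in addition (\ref{eq:mesh}) and $\Lambda\le\beta^{-1/5}$. Choose
$$
\lambda=\frac23,\qquad\omega=\eta^{4},\qquad s_{*}=\Big(\frac{\kappa}{6(C_{0}+1)\Lambda}\Big)^{3/2},\qquad x_{0}=\frac{\sqrt{\beta}}{s_{*}} .
$$
Then $\sqrt{\beta}\le x_{0}\le C\beta^{1/5}\le1$. Let $I_{j}$ be the interval of length $\omega$ with midpoint $s_{j}/s_{*}$, and let $\Sigma$ be the union of the intervals $\pm I_{j}$. By Proposition \ref{prop:sv} and (\ref{eq:mesh}), every real $x$ is within
$$
s_{*}^{2/3}\big(C_{0}|x|^{5/3}+x_{0}^{5/3}\big)\le\frac{\kappa}{6\Lambda}(|x|+x_{0})^{5/3}
$$
of a midpoint. This is condition (\ref{eq:gap}).

Put $\mu(x)=1+x^{2}/x_{0}^{2}$, so that $\mu(s_{j}/s_{*})=\mu_{j}$ and $\mu(ix_{0})=0$. Let
$$
k=\Big\lfloor\frac{L}{4C_{*}x_{0}}\Big\rfloor\ge cL\beta^{-1/2}\Lambda^{-3/2}.
$$
For $a\in\Pi_{\lfloor k/2\rfloor}$, apply Proposition \ref{prop:growth} to the even polynomial $a(\mu(x))$. It shows that the maximum of $a(\mu)^{2}/\mu$ over $\bigcup_{j}I_{j}$ is at least $\eps^{1/2}/49$. The probability measures on this set form a compact convex set, and $a(\mu)^{2}/\mu$ is convex in $a$. By the minimax theorem there is a probability measure $\pi=\sum_{j}\pi_{j}$, with $\pi_{j}$ supported in $I_{j}$, such that
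\begin{equation}\label{eq:minimax}
\int\frac{a(\mu(x))^{2}}{\mu(x)}\,d\pi(x)\ge\frac{\eps^{1/2}}{49}\qquad\text{for all }a\in\Pi_{\lfloor k/2\rfloor}.
\end{equation}

Let $\mathbf{r}=\sum_{j}\pi_{j}(\mathbb{R})^{1/2}\mathbf{g}_{j}$ and $q_{1}=(\mathbf{r},0,0)$. This is the initial residual for $f=0$, a zero initial guess, and the desired state $y_{d}\in V^{h}$ with coefficient vector $M^{-1/2}\mathbf{r}$. Put $\theta^{\pm}(x)=\frac12\pm\sqrt{\frac14+\mu(x)}$, and let $\nu_{j}^{\pm}$ be the image of $c_{j}^{\pm}\pi_{j}$ under $\theta^{\pm}$. Let $\nu$ be the sum of these measures and of a point mass at 1 that carries the remaining weight of $q_{1}$.

The functions $\theta^{\pm}$ and $\sqrt{\mu}$ are Lipschitz with constant $\beta^{-1/2}$. Hence $\nu_{j}^{\pm}$ is supported within $w=\eta^{4}\beta^{-1/2}$ of $\theta_{j}^{\pm}$, and (\ref{eq:weights}) gives $c_{j}^{\pm}\ge1/(4\mu(x))$ on $I_{j}$.

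Every $p\in\Pi_{k}$ can be written as $p(\theta)=a(\theta^{2}-\theta)+\theta\,\tilde a(\theta^{2}-\theta)$ with $a\in\Pi_{\lfloor k/2\rfloor}$ and a polynomial $\tilde a$. Then
$$
a(\mu)=\frac{\theta^{+}p(\theta^{-})-\theta^{-}p(\theta^{+})}{\theta^{+}-\theta^{-}} .
$$
Since $\theta^{-}<0<\theta^{+}$, this is a convex combination, and so $a(\mu)^{2}\le p(\theta^{+})^{2}+p(\theta^{-})^{2}$. By (\ref{eq:minimax}) and $\eps\le10^{-2}$,
$$
\int p^{2}d\nu\ge\frac{\eps^{1/2}}{196}\ge4\eps^{2}\qquad\text{for all }p\in\Pi_{k}.
$$
In particular $\nu$ has more than $k$ points of support. Since $\Theta\le C\beta^{-1/2}$, we have $5\sqrt{(k+1)\Theta w}\le CL^{1/2}\beta^{-3/4}\eta^{2}\le\eta$. Proposition \ref{prop:converse} gives an $\eta$-run with $\|t_{i}\|\ge2\eps$ for all $i\le k$. Proposition \ref{prop:forward} and (\ref{eq:small}) then give $\|r_{i}\|>\eps$.

Sections 4.3 and 4.4 together prove the main result.

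\begin{theorem}\label{thm:main}
In the setting of Section 2, there are constants $\beta_{0},c,C>0$, depending only on $\Omega$, $\Gamma$ and the shape regularity, with the following property. Let $0<\beta\le\beta_{0}$, $0<\eps\le10^{-2}$ and $0<\eta\le\eps^{2}\beta^{2}$. Put $L=\log(1/\eps)$ and $\Lambda=\log(1/\eta)$.
\begin{enumerate}
\item[(i)] For every initial residual, every $\eta$-run of GMRES with $\mathcal{P}_{T}$ or with $\mathcal{P}_{D}$ reaches $\|r_{k}\|\le\eps$ within $CL\beta^{-1/5}$ steps.
\item[(ii)] For every initial residual, every $\eta$-run of MINRES with $\mathcal{P}_{D}$ reaches $\|r_{k}\|\le\eps$ within $CL(\beta^{-1/5}+\beta^{-1/2}\Lambda^{-3/2})$ steps.
\item[(iii)] Suppose that (\ref{eq:mesh}) holds and $\Lambda\le\beta^{-1/5}$. Then, for $f=0$ and a zero initial guess, there are a desired state $y_{d}\in V^{h}$ and an $\eta$-run of MINRES with $\mathcal{P}_{D}$ such that $\|r_{k}\|>\eps$ for all $k\le cL\beta^{-1/2}\Lambda^{-3/2}$.
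\end{enumerate}
\end{theorem}

Under the assumptions of (iii), the second term in (ii) dominates, which gives the order (\ref{eq:law}). For example, fix $\eps$ and let $\eta=\beta^{A}$ with a fixed $A>2$. On meshes satisfying (\ref{eq:mesh}), the worst-case count of MINRES then has order $\beta^{-1/2}(\log(1/\beta))^{-3/2}$, while that of GMRES is $O(\beta^{-1/5})$. To guarantee $O(\beta^{-1/5})$ steps of MINRES on such meshes, it is necessary and sufficient that $\Lambda$ be at least a constant multiple of $\beta^{-1/5}$.

\section{Reported numerical results}

No new experiments were carried out for this paper. We compare the analysis with the counts reported in \cite{wang}, where $f=0$, $\eps=10^{-6}$ and $\Omega$ is the unit square.

The control boundaries $\Gamma_{1},\Gamma_{2},\Gamma_{3}$ used there have lengths 1, 2 and 3. On the coarsest mesh the systems have 4257, 4289 and 4321 unknowns. The value of $m_{B}$ is not listed, but these numbers indicate 32 controls per unit length, and hence $m_{B}<100$ for $\Gamma_{3}$. By Proposition \ref{prop:exact}, exact MINRES then terminates within 201 steps, whatever norm is used for stopping. The reported counts for $\beta=10^{-6}$ are 299 and 262 \cite[Tables 3 and 6]{wang}.

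Table \ref{tab} lists the counts for the second test problem on the finest meshes. The bound $2k+1$ of Proposition \ref{prop:exact} is met whenever $k\le6$, in three of the four cases with equality. It is exceeded in all longer runs, by a factor of up to about four.

\begin{table}[h]
\centering
\small
\caption{Iteration numbers from \cite[Tables 4--6]{wang}.}\label{tab}
\begin{tabular}{c|ccc|ccc|ccc}
\hline
&\multicolumn{3}{c|}{GMRES($\mathcal{P}_{T}$): $k$}&\multicolumn{3}{c|}{$2k+1$}&\multicolumn{3}{c}{MINRES($\mathcal{P}_{D}$)}\\
$\beta$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-2}$&$10^{-4}$&$10^{-6}$\\
\hline
$\Gamma_{1}$&4&6&8&9&13&17&9&13&37\\
$\Gamma_{2}$&5&8&16&11&17&33&9&23&77\\
$\Gamma_{3}$&6&14&36&13&29&73&13&43&302\\
\hline
\end{tabular}
\end{table}

This pattern agrees with Theorem \ref{thm:main}, but the comparison is only qualitative. The GMRES residuals in \cite{wang} are measured in the Euclidean norm. The theorem is also asymptotic, and double precision does not satisfy its condition on $\eta$ for the smaller values of $\beta$ in the table.

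\section{Conclusion}

The block triangular and block diagonal preconditioners considered here are governed by the same singular values, and both give $O(\beta^{-1/5})$ steps at a fixed tolerance when the Krylov basis is kept orthonormal. With the short recurrence of MINRES, errors of size $\eta$ raise the worst-case count to the exact order $\beta^{-1/2}(\log(1/\eta))^{-3/2}$, under the assumptions of Theorem \ref{thm:main}(iii). A comparison that is meant to isolate the effect of the preconditioner should therefore use the same orthogonalization for both. We have not proved the lower bound for the rounding errors of a specific implementation, and the matching preconditioner that is also tested in \cite{wang} is not covered.

\end{document}
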